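# The price of black-box model search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares fit is computed after an arbitrary model search on $n$ Gaussian observations with known variance $\sigma^2$. Its realized in-sample prediction error is to be estimated by rerunning the search on other response vectors. We determine the best possible accuracy, up to a logarithmic factor, over means with $\|\mu\|^2\le2n\sigma^2$.

The main result is a lower bound for every estimator that uses $2\le B\le\exp(n^{1/10})$ reruns, even if each rerun is chosen after seeing the earlier ones. For some mean and some subset selection rule on an orthogonal design, its error is at least of order $\sigma^2n^{7/8}/(\log B)^{3/8}$, with probability as close to one as desired. An explicit estimator attains order $\sigma^2n^{7/8}$ with $n^{1/4}$ reruns, and that many are necessary. Likewise, among methods using polynomially many reruns, the optimal worst-case length of a confidence interval for a selected contrast is $\sigma n^{3/8+o(1)}$ at every fixed confidence level.

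## 1. Introduction

The data follow the model
$$y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
with $\sigma$ known and $\mu\in\mathbb R^n$ unknown. A measurable rule $\hat M$ picks a set of columns of a fixed matrix $X$. The fitted vector is $\hat\mu(y)=H_{\hat M(y)}y$, where $H_M$ projects onto the span of the columns in $M$. For an independent copy $y_{new}$ of $y$, the prediction error of this fit is
$$\mathrm{err}=\mathbb E\big[\|y_{new}-\hat\mu(y)\|^2\mid y\big]=\|\hat\mu(y)-\mu\|^2+n\sigma^2.\tag{1.2}$$

Tian (2016) proposed to estimate $\mathrm{Err}=\mathbb E[\mathrm{err}]$ by rerunning $\hat M$ on noisy copies of $y$. The attraction is that no description of the search is needed. After division of the target by $n$, her estimator has mean squared error $O(n^{-1/2})$, against $O(n^{-1})$ for $C_p$ with a fixed model. She reads the difference as the price of protection against model search.

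Her guarantee assumes that the selected models are small and approximate $\mu$ well, which forces $\mathrm{err}=n\sigma^2+O_P(\sqrt n)$. We ask what the price is when nothing is assumed about the search, and whether a cleverer use of reruns can avoid it.

In this generality the target has to be $\mathrm{err}$ and not $\mathrm{Err}$. Let $X=I_n$, and let $\hat M$ select all variables or none according to the sign of $y_1$. The means $\pm(\sigma,0,\dots,0)$ cannot be told apart consistently, yet their values of $\mathrm{Err}$ differ by order $n\sigma^2$.

Earlier work falls into three groups.

- **Covariance penalties.** $C_p$ (Mallows, 1973) and SURE (Stein, 1981) need a fixed model or a weakly differentiable fit. Bellec and Zhang (2021) bound the distance between SURE and the realized loss for such fits; see Fourdrinier and Wells (2012) for loss estimation in general. Mikkelsen and Hansen (2018) compute corrections for jumps from the geometry of the selection regions.
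- **Perturbation methods.** Breiman (1992), Ye (1998) and Efron (2004) rerun the procedure on simulated responses. Oliveira, Lei and Tibshirani (2021) extend Tian's scheme to arbitrary fits and obtain unbiasedness for the risk at a higher noise level. Liu, Panigrahi and Soloff (2024) and Chattopadhyay, Liu and Panigrahi (2026) study antithetic perturbations. Wainwright (2025) bounds the realized loss from above by refitting, under firm nonexpansiveness.
- **Limits of black-box inference.** Kim and Barber (2023) and Luo and Barber (2024) prove impossibility results for methods that can only call an algorithm. Their setting is distribution-free and does not give rates in model (1.1).

We allow an estimator $B$ reruns, at any response vectors it likes, chosen sequentially. Let $\mathcal R(n,B)$ be the minimax mean squared error for $\mathrm{err}/(n\sigma^2)$ over all designs, all selection rules and all $\|\mu\|^2\le2n\sigma^2$. We prove that, for large $n$ and $B\le\exp(n^{1/10})$,
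$$c\left(\frac1{B+1}+\frac{n^{-1/4}}{\log^{3/4}(B+2)}\right)\le\mathcal R(n,B)\le C\left(\frac1{B+1}+n^{-1/4}\right).\tag{1.3}$$
With polynomially many reruns, the price of unrestricted search relative to $C_p$ is therefore $n^{3/4}$, up to a logarithm.

The main contribution is the second term of the lower bound. It has to withstand estimators that locate the boundaries of the selection regions, learn about $\mu$ from them, and steer later reruns accordingly. It also describes the typical error, since it holds with probability arbitrarily close to one. It therefore limits confidence intervals at every level, which a moment bound driven by rare events would not do.

The lower bound concerns the worst case over selection rules. It does not apply to estimators that are handed the entire map $\hat M$.

### 1.1. Organization

Section 2 defines black-box estimators and constructs one that attains the upper bound. Section 3 proves the lower bound. Section 4 derives (1.3) and the consequences for confidence intervals. Section 5 lists what remains open, and Section 6 contains the proofs of the lemmas.

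Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A subscript $\gamma$ allows dependence on $\gamma$. In all proofs we rescale so that $\sigma=1$.

## 2. Method of estimation

### 2.1. Black-box estimators

A *black-box estimator with $B$ reruns* is given $X$, $\sigma$, $y$, $\hat M(y)$ and an independent random seed. It then evaluates $\hat M$ at $B$ points of $\mathbb R^n$. Each point, and the final output, is a measurable function of everything seen so far. This is the access model of Kim and Barber (2023), adapted to (1.1), with a budget on the number of calls.

We use the same definition when the black box is a measurable map $v$ from $\mathbb R^n$ to the unit sphere. The target is then the *selected contrast* $\langle v(y),\mu\rangle$.

The two problems are linked. Given any estimate $\bar\mu$ of $\mu$, put
$$\widehat{\mathrm{err}}=\|y-\hat\mu\|^2-2\langle y-\hat\mu,\,y-\bar\mu\rangle+2n\sigma^2.\tag{2.1}$$
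Let $v(y)$ be the unit vector in the direction of $y-\hat\mu(y)$, or a fixed unit vector if this residual vanishes. Expanding (1.2) gives
$$\widehat{\mathrm{err}}-\mathrm{err}=2\|y-\hat\mu\|\,\langle v(y),\bar\mu-\mu\rangle+n\sigma^2-\|\epsilon\|^2.\tag{2.2}$$
So $\bar\mu$ needs to be accurate in only one direction, but that direction depends on the data.

### 2.2. Repeated randomization

We apply a version of Tian's holdout vector along a chain of increasingly noisy responses, and combine the results by the projections of Kaczmarz (1937). Take $n\ge2$ and $\alpha=n^{-3/4}$. If $B>n^{1/4}$, use only $\lfloor n^{1/4}\rfloor$ reruns.

**Algorithm 1.**

1. Set $y^{(0)}=y$. For $j=1,\dots,B$, draw $\omega_j\sim N(0,\alpha\sigma^2I)$ independently and set $y^{(j)}=y^{(j-1)}+\omega_j$.
2. Compute $v_j=v(y^{(j)})$ and $y_j^-=y^{(j)}-\omega_j/\alpha$. Define $\Pi_j(a)=a+\langle v_j,y_j^--a\rangle v_j$.
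3. Set $\tilde\mu_0=y$ and $\tilde\mu_k=\Pi_1\circ\cdots\circ\Pi_k(y^{(k)})$ for $k\ge1$.
4. Return $\bar\mu=(B+1)^{-1}\sum_{k=0}^B\tilde\mu_k$.

**Theorem 2.1.** *For every $\mu\in\mathbb R^n$ and every measurable $v$ with values in the unit sphere,*
$$\mathbb E\langle v(y),\bar\mu-\mu\rangle^2\le\sigma^2\Big(\frac n{B+1}+Cn^{3/4}\Big).$$

The proof needs one moment bound.

**Lemma 2.2.** *If $\sigma=1$ and $k\le2n^{1/4}$, then $\mathbb E\|\tilde\mu_k-\mu\|^4\le Cn^2$.*

*Proof of Theorem 2.1.* We may assume $B\le n^{1/4}$. Let $\rho_k(\tau)$ be the value of $\mathbb E\|\tilde\mu_k-\mu\|^2$ when the chain starts from a $N(\mu,\tau I)$ vector.

For the analysis only, write $y=y^{(-1)}+\omega_0$, with independent $y^{(-1)}\sim N(\mu,(1-\alpha)I)$ and $\omega_0\sim N(0,\alpha I)$. Then $y_0^-=y-\omega_0/\alpha$ has law $N(\mu,(\alpha^{-1}-1)I)$ and is independent of $(y,\omega_1,\omega_2,\dots)$. The estimate with index $k+1$ for the chain started at $y^{(-1)}$ is $\Pi_0(\tilde\mu_k)$. By Pythagoras' theorem,
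$$\rho_{k+1}(1-\alpha)=\rho_k(1)-\mathbb E\langle v(y),\tilde\mu_k-\mu\rangle^2+\alpha^{-1}-1.$$

The $\chi^2$ divergence of $N(\mu,(1-\alpha)I)$ from $N(\mu,I)$ is $(1-\alpha^2)^{-n/2}-1\le Cn\alpha^2$. Cauchy–Schwarz and Lemma 2.2 therefore give $|\rho_{k+1}(1)-\rho_{k+1}(1-\alpha)|\le C\alpha n^{3/2}$. Hence
$$\mathbb E\langle v(y),\tilde\mu_k-\mu\rangle^2\le\rho_k(1)-\rho_{k+1}(1)+C\alpha n^{3/2}+\alpha^{-1}.$$
Average over $k=0,\dots,B$, use $\rho_0(1)=n$, and apply Jensen's inequality. ∎

## 3. The limits of rerunning the search

Put
$$\Delta(n,B)=\sqrt{\frac n{B+1}}+\frac{n^{3/8}}{\log^{3/8}(B+2)}.$$

**Theorem 3.1 (Lower bound).** *For each $\gamma\in(0,1)$ there are $c_\gamma>0$ and $n_\gamma$ such that the following hold whenever $n\ge n_\gamma$ and $0\le B\le\exp(n^{1/10})$.*

*(a) For every black-box estimator $\hat\theta$ with $B$ reruns, there are a deterministic rule $v$ and a mean with $\|\mu\|^2\le2n\sigma^2$ such that*
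$$\mathbb P\big(|\hat\theta-\langle v(y),\mu\rangle|\le c_\gamma\sigma\Delta(n,B)\big)\le\gamma.$$

*(b) Let $X=I_n$. For every black-box estimator $\widehat{\mathrm{err}}$ with $B$ reruns, there are a deterministic subset selection rule $\hat M$ and a mean with $\|\mu\|^2\le2n\sigma^2$ such that*
$$\mathbb P\big(|\widehat{\mathrm{err}}-\mathrm{err}|\le c_\gamma\sigma^2\sqrt n\,\Delta(n,B)\big)\le\gamma.$$

### 3.1. Reduction to a single rerun

To deal with sequential reruns, we hand the estimator a large amount of information $W$ at the outset. It should be enough to predict the result of any rerun, and yet leave the target uncertain.

**Definition 3.2.** Let $F$ be a random measurable map from $\mathbb R^N$ to its unit sphere, let $z\sim N(0,I_N)$ be independent of $F$, and put $T=\langle F(z),z\rangle$. We call $F$ *$(\delta,h)$-hard* if there are a random element $W$ and a measurable function $\tilde F$ with two properties.

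- **(H1)** For every measurable choice $\omega=\omega(W)$, we have $\mathbb P\big(F(z+\omega)\ne\tilde F(W,\omega)\big)\le\delta$.
- **(H2)** $\mathbb E\sup_t\mathbb P(t\le T\le t+h\mid W)\le1-c_*$.

Here $c_*>0$ is an absolute constant, small enough for the next two propositions. In them, $C_0$ is a large absolute constant.

**Proposition 3.3.** *For integers $N\ge C_0$ and $J\ge2$, there is a $(1/J,\sqrt{N/J})$-hard map on $\mathbb R^N$.*

**Proposition 3.4.** *Let $N=2Jm$ with $J,m$ positive integers, let $\Lambda\ge2$, and suppose that*
$$J^4\ge C_0N\Lambda^3,\qquad m\ge C_0J^2.\tag{3.1}$$
*Then there is a $(6e^{-\Lambda},\sqrt m/2)$-hard map on $\mathbb R^N$.*

We will also use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $T_1,\dots,T_K$ are independent and $Q(T)=\sup_t\mathbb P(t\le T\le t+h)$, then
$$Q(T_1+\dots+T_K)\le C\Big(\sum_j(1-Q(T_j))\Big)^{-1/2}.\tag{3.2}$$

*Proof of Theorem 3.1.* Let $K$ be a large integer depending only on $\gamma$. Put $\delta=\gamma/(8K(B+1))$ and $N'=\lfloor n/K\rfloor$.

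Apply Proposition 3.3 with $N=N'$ and $J=\lceil1/\delta\rceil$. Apply Proposition 3.4 with
$$\Lambda=\log(6/\delta),\qquad J=\lceil(C_0N'\Lambda^3)^{1/4}\rceil,\qquad m=\lfloor N'/(2J)\rfloor.$$
Condition (3.1) holds for large $n$, because $J^3\le C_\gamma n^{3/4+9/40}=o(n)$. The better of the two maps is $(\delta,h)$-hard in some dimension $N\le n/K$, with $h\ge c_\gamma\Delta(n,B)$. In particular $h\to\infty$, uniformly in $B$.

*The prior.* Let $\mu\sim N(0,I_n)$ and $z(y')=(y'-2\mu)/\sqrt2$. Then $z=z(y)=(\epsilon-\mu)/\sqrt2$ is standard Gaussian and independent of $y$. Independently, take copies $F_1,\dots,F_K$ of the hard map and a Haar orthogonal matrix $U$. Let $z_j(y')$ be the $j$th block of $N$ coordinates of $Uz(y')$, and define
$$v(y')=K^{-1/2}\,U^{\mathsf T}\big(F_1(z_1(y')),\dots,F_K(z_K(y')),0\big).$$
Then $T=\langle v(y),z\rangle=K^{-1/2}\sum_jT_j$. The triples $(F_j,z_j(y),W_j)$ are independent of each other and of $(y,U)$. A rerun at $y'$ displaces $Uz$ by $U(y'-y)/\sqrt2$.

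*No estimator locates $T$.* Let $\hat T$ be computed from $y$, $U$, a seed and $B+1$ sequential evaluations of $v$. Let $\hat T'$ be the output of the same procedure when each $F_j$ is replaced by $\tilde F(W_j,\cdot)$.

The points queried by $\hat T'$ are functions of $y$, $U$, the seed and $W_1,\dots,W_K$. Conditioning on all of these except $W_j$, we may apply (H1) to each point and each $j$. If no discrepancy occurs at these points, the two runs coincide. Thus $\mathbb P(\hat T\ne\hat T')\le K(B+1)\delta=\gamma/8$.

Given $y$, $U$, the seed and all the $W_j$, the value $\hat T'$ is fixed and the $T_j$ are independent. By (H2) and Chebyshev's inequality, the conditional version of the sum in (3.2) is at least $c_*K/2$, except with probability $4/(c_*K)$. For large $K$ we obtain
$$\mathbb P\big(|\hat T-T|\le h/(2\sqrt K)\big)\le\gamma/4.\tag{3.3}$$

*Part (a).* We have $\langle v(y),\mu\rangle=\langle v(y),y\rangle/2-T/\sqrt2$. By (3.3), the event in (a) has probability at most $\gamma/2$ under the prior, for small $c_\gamma$. Since $\mathbb P(\|\mu\|^2\le2n)\ge1/2$, it has conditional probability at most $\gamma$ for some fixed $(\mu,U,F_1,\dots,F_K)$ with $\|\mu\|^2\le2n$. Given these, $v$ is deterministic and $y\sim N(\mu,I)$.

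*Part (b).* Set $\hat M(y')=\{i:y_i'v_i(y')>0\}$. Write $v=v(y)$ and $\psi_i=|y_i|\operatorname{sign}(v_i)$. Since $\epsilon_i^2-\mu_i^2=\sqrt2\,y_iz_i$, almost surely
$$\mathrm{err}-n=\sum_{i\in\hat M}\epsilon_i^2+\sum_{i\notin\hat M}\mu_i^2=\frac{\|\epsilon\|^2+\|\mu\|^2}2+\frac{\langle\psi,z\rangle}{\sqrt2}.$$
The pair $(v,z)$ is rotation invariant and independent of $y$. Given $(y,v,T,\|z\|)$, the vector $z-Tv$ therefore has a uniform direction in $v^\perp$. It follows that $\mathbb E\langle\psi,z-Tv\rangle^2\le2n^2/(n-1)$, and so
$$\mathbb E\big(\mathrm{err}-2n-\langle\psi,v\rangle T/\sqrt2\big)^2\le Cn.\tag{3.4}$$
By the law of large numbers, $\langle\psi,v\rangle/\sqrt n=\sum_i|y_i||v_i|/\sqrt n\to2\sqrt2/\pi$ in probability.

Take $\hat T=\sqrt2(\widehat{\mathrm{err}}-2n)/\langle\psi,v\rangle$. For large $n$, outside an event of probability $\gamma/4$,
$$|\hat T-T|\le2\sqrt2\,|\widehat{\mathrm{err}}-\mathrm{err}|/\sqrt n+C_\gamma.$$
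Because $h\to\infty$, (3.3) shows that the event in (b) has prior probability at most $\gamma/2$ for small $c_\gamma$. We conclude as in (a). ∎

Both constructions below use an auxiliary vector $\zeta\sim N(0,I_N)$, which is part of the randomness of $F$. To a point $z'$ we associate
$$q'=(z'+\zeta)/\sqrt2,\qquad x'=(z'-\zeta)/\sqrt2.$$
At $z'=z$ these are independent standard Gaussian vectors $q$ and $x$. We rescale displacements by $\sqrt2$, so that a rerun moves $(q,x)$ to $(q+\omega,x+\omega)$. Thus a rerun cannot move $x$ without moving $q$.

### 3.2. Few reruns

*Proof of Proposition 3.3.* Let $b$ be uniform on $\{-1,1\}^J$. Given $b$, let $g_1,\dots,g_J\in\mathbb R^N$ be centered Gaussian vectors, independent across coordinates, with $(g_{ki})_{k\le J}$ having covariance $I_J-bb^{\mathsf T}/J$. The vectors $V_k=b_kx/\sqrt J+g_k$ are then independent standard Gaussians, independent of $(b,q)$. Moreover $x=\sum_kb_kV_k/\sqrt J$.

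Partition $\mathbb R^N$ into cubes of diameter one, and give them independent uniform labels in $\{1,\dots,J\}$. Write $[q']$ for the center of the cube containing $q'$. If this cube has label $k$, let $F(z')$ be the direction of
$$b_k(x'-q'+[q'])/\sqrt J+g_k=V_k+b_k([q']-q)/\sqrt J.$$
Let $k_0$ be the label at $q$, and put $d=[q]-q$ and $\tilde V=V_{k_0}+b_{k_0}d/\sqrt J$.

Let $W$ consist of $q$, $k_0$, $\tilde V$, the pairs $(V_k,b_k)_{k\ne k_0}$, and a modified labeling. In it, every other cube with label $k_0$ receives an independent uniform label different from $k_0$. Define $\tilde F$ using the modified labels. Given $W$, each other cube has been relabeled with probability $1/J$. This proves (H1).

The formula for $x$ shows that $T=\langle F(z),q+x\rangle/\sqrt2$ equals a function of $W$ plus $b_{k_0}\|\tilde V\|/\sqrt{2J}$. The posterior odds of $b_{k_0}=1$ are $\exp(2\langle\tilde V,d\rangle/\sqrt J)$. With probability at least $1/2$ we have both $|\langle\tilde V,d\rangle|\le3$ and $\|\tilde V\|^2>N/2$. On that event $T$ takes two values more than $\sqrt{N/J}$ apart, each with conditional probability at least $c$. This proves (H2). ∎

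### 3.3. Many reruns

We first describe the idea. Hide a Gaussian vector of dimension $m$ among the points of a Poisson process, as in random coding without a power constraint (Poltyrev, 1994; Anantharam and Baccelli, 2015). If its squared length is within $O(1)$ of a critical value, one cannot tell whether the shortest visible point is the hidden one. A contrast in the direction of that point is then uncertain by order $\sqrt m$.

A block is critical in this sense with probability about $m^{-1/2}$. Since $m\gg J^2$, it is unlikely that any of $J$ blocks is critical. We therefore use an exponentially rare configuration, in which the squared lengths of the blocks are typically within $O(J)$ of the critical value.

To make that configuration typical, we take infinitely many randomly rotated copies, called *panels*, and display a panel only where its score is high. The scores are modeled on the process of Brown and Resnick (1977). Random unions of rare events also appear in lower bounds for adaptive property testing (Belovs and Blais, 2016). The estimator may learn everything visible about the displayed panel. We must show that it cannot find a second one.

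From now on assume (3.1). The constant $C_0$ is chosen after all other constants. In particular $J$ is large, and
$$\sqrt N\le J^2,\qquad N\ge2C_0J^3,\qquad\Lambda^3\le J.\tag{3.5}$$

Split $w\in\mathbb R^N$ into blocks $w_0\in\mathbb R^{Jm}$ and $w_1,\dots,w_J\in\mathbb R^m$. Put $r=(1+1/J)/J$ and
$$f(w)=4m\sum_{k=1}^J\Big(r-\frac{\|w_k\|^2}{\|w_0\|^2}\Big)_+,\tag{3.6}$$
with $f=\infty$ if $w_0=0$. Let $\phi$ denote the standard Gaussian density in any dimension. Put $Z=\int e^{-f}\phi$, and let $P_f$ be the law with density $e^{-f}\phi/Z$. The function $f$ is scale invariant. Hence $\mathbb Ee^{-f(Ox)}=Z$ for Haar $O$ and any $x\ne0$, and $\|w\|^2\sim\chi^2_N$ under $P_f$.

The following lemmas are proved in Section 6.

**Lemma 3.5.** *We have $Z\ge e^{-Cm/J}$. Moreover, there is $R$ with $m+1\le R^2\le m(1+1/J)$ such that, with $P_f$-probability at least $c$,*
$$r\|w_0\|^2\le R^2\quad\text{and}\quad\|w_k\|^2\in[R^2-1,R^2]\ \text{ for some }k\ge1.\tag{3.7}$$

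**Lemma 3.6.** *There is an absolute constant $C_1\ge1$ with the following property. If $\|x\|^2\ge N/2$, $\|\omega\|\le J$, $O$ is Haar and $G=\{\|(Ox)_0\|\ge\|x\|/2\}$, then*
$$\mathbb E\Big[e^{-f(Ox)}\,e^{\Lambda\{f(Ox)-f(Ox+O\omega)\}}\,1_G\Big]\le2Z\exp\big(C_1\Lambda^2\|\omega\|^2/J^2\big).$$

**Lemma 3.7.** *Let $\Xi$ be a homogeneous Poisson process in $\mathbb R^m$ with mean $1/J$ in a ball of radius $R$. With probability at least $c$,*
$$\sum_{b\in\Xi,\ \|b\|>R}e^{-(\|b\|^2-R^2)/2}\ge c.$$

*Proof of Proposition 3.4.*

**Step 1: the map.** Put $\kappa=(2C_1+1)\Lambda/J^2$. By (3.1) and (3.5),
$$\kappa\sqrt N\le1,\qquad\kappa\,(64\kappa^2J^2N+8\Lambda)\le1.\tag{3.8}$$

The panels are the points $\eta$ of a Poisson process on $\mathbb R$ with intensity $e^{-\eta}d\eta$. Each carries independent marks: a vector $u\sim N(0,J^{-2}I_N)$, a Haar matrix $O$, and copies $\Xi_1,\dots,\Xi_J$ of the process in Lemma 3.7. Its *score* at $(q',x')$ is
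$$S(q',x')=\eta+\langle u,q'\rangle-\frac{\|q'\|^2}{2J^2}-\kappa(\|q'\|^2-N)-f(Ox')-\log Z.\tag{3.9}$$

For $w'=Ox'$ and $k\ge1$, let $a_k$ be the shortest vector of the set $\{w_k'\}\cup(w_k'-\Xi_k)$, with ties broken lexicographically. Let $\tilde f(w')$ be (3.6) with $\|a_k\|$ in place of $\|w_k'\|$ for $k\ge1$. The *visible score* $\tilde S$ is (3.9) with $\tilde f$ in place of $f$. Since $\tilde f\ge f$, we have $\tilde S\le S$.

Suppose exactly one panel has $\tilde S(q',x')>2$, and that this panel has a block with $\|a_k\|^2\in[R^2-1,R^2]$. Take the first such $k$ and set $F(z')=O^{\mathsf T}a_k/\|a_k\|$, where $a_k$ is placed in block $k$ of $\mathbb R^N$. In all other cases let $F(z')$ be a fixed unit vector.

**Step 2: the displayed panel.** Given $(q,x)$, the panels with $S(q,x)>0$ and those with $S(q,x)\le0$ form independent Poisson processes. The first has total mass
$$\nu(q)=\exp\{-\kappa(\|q\|^2-N)\}.$$
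Let $E_0$ be the event that it has exactly one point. For that panel write $w=Ox$ and $S=S(q,x)$. Changing variables from $\eta$ to $S$ shows that, on $E_0$, the joint law is the product of the following factors:

- $q$ has the subprobability density $\phi(q)\nu(q)e^{-\nu(q)}$;
- $\xi=J(u-q/J^2)$ is standard Gaussian;
- $O$ is Haar, $w\sim P_f$, and $S$ is standard exponential;
- the sets $w_k-\Xi_k$ are Poisson processes as in Lemma 3.7.

By (3.8), $\mathbb P(E_0)\ge c$.

Let $E\subset E_0$ be the event that this panel also has $\tilde S=\tilde S(q,x)>2$. Off $E$, let $W$ reveal $z$ and all the randomness of $F$, and let $\tilde F$ give the true answers. On $E$, set
$$W=(O,\ w_0,\ Y_1,\dots,Y_J,\ \tilde S,\ g),$$
where $Y_k=\{w_k\}\cup(w_k-\Xi_k)$ is an unlabeled set and
$$g=u-(J^{-2}+2\kappa)q=\xi/J-2\kappa q.$$
The visible score of this panel after a displacement $\omega$ is
$$\tilde S+\langle g,\omega\rangle-\Big(\frac1{2J^2}+\kappa\Big)\|\omega\|^2+\tilde f(w)-\tilde f(w+O\omega).$$
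This score and the displaced vectors $a_k$ are functions of $(W,\omega)$. We let $\tilde F(W,\omega)$ be the value that $F$ would take if this were the only panel.

**Step 3: proof of (H1).** Fix a choice $\omega=\omega(W)$. A discrepancy can occur only on $E$, and only if some panel satisfies
$$S(q,x)\le0,\qquad S(q+\omega,x+\omega)>2.\tag{3.10}$$

We first show that $\omega$ cannot shorten $q$ by much. Let $\mathbb P'$ be the product law of Step 2 with the density of $q$ replaced by $\phi$. Under $\mathbb P'$, define $W$ by the formula used on $E$.

Under $\mathbb P'$, the law of $q$ given $W$ depends only on $g$. It is Gaussian with covariance at most $I$. Its mean $\hat q$ is centered Gaussian with covariance at most $4\kappa^2J^2I$. Outside an event of $\mathbb P'$-probability $3e^{-\Lambda}$, we therefore have
$$\|\hat q\|^2\le16\kappa^2J^2N,\qquad-\langle q-\hat q,\omega\rangle\le\sqrt{2\Lambda}\,\|\omega\|,\qquad\|x\|^2\ge N/2.\tag{3.11}$$
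These give $-2\langle q,\omega\rangle\le\|\omega\|^2/2+4\|\hat q\|^2+8\Lambda$. By (3.8),
$$\nu(q+\omega)/\nu(q)\le\exp(1-\kappa\|\omega\|^2/2).\tag{3.12}$$

Now condition on $q$, $x$ and the displayed panel, and assume (3.11). The remaining panels are still Poisson. For a generic panel put $s=S(q,x)-\eta$ and $s'=S(q+\omega,x+\omega)-\eta$. Integrating over $\eta$, the expected number of panels satisfying (3.10) is at most
$$I=\mathbb E\big[e^{s'-2}\,1\{s'-s>2\}\big],$$
where the expectation is over the marks. We claim that $I\le3\nu(q)e^{-\Lambda}$.

If $\|\omega\|>J$, then $\kappa\|\omega\|^2/2\ge3\Lambda/2\ge\Lambda+1$. By (3.12), $I\le\nu(q+\omega)\le\nu(q)e^{-\Lambda}$.

If $\|\omega\|\le J$, we split according to the event $G$ of Lemma 3.6. The ratio $\|(Ox)_0\|^2/\|x\|^2$ has the $\mathrm{Beta}(N/4,N/4)$ law, so $\mathbb P(G^c)\le e^{-cN}$. By Lemma 3.5, the contribution of $G^c$ is at most
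$$e^{-2}\nu(q+\omega)\,\mathbb P(G^c)/Z\le\nu(q)\,e^{-cN+CN/J^2}\le\nu(q)e^{-\Lambda}.$$
On $G$ we bound the integrand by $e^{s+\Lambda(s'-s-2)}$. The second and third terms of (3.9) contribute the factor $\exp\{\Lambda(\Lambda-1)\|\omega\|^2/(2J^2)\}$ after integration over $u$. By (3.12) and Lemma 3.6, the contribution of $G$ is at most
$$2\nu(q)\exp\Big\{-2\Lambda+\Lambda-\frac{\Lambda\kappa\|\omega\|^2}2+\Big(C_1+\frac12\Big)\frac{\Lambda^2\|\omega\|^2}{J^2}\Big\}=2\nu(q)e^{-\Lambda}.$$
This proves the claim.

The law on $E_0$ has density $\nu e^{-\nu}$ with respect to $\mathbb P'$. Both $\nu e^{-\nu}$ and $\nu^2e^{-\nu}$ are at most one. The probability of a discrepancy is thus at most $3e^{-\Lambda}+3e^{-\Lambda}$.

**Step 4: proof of (H2).** Revealing more can only increase the left side of (H2), so we add $q$ to $W$.

On $E$, change variables from $S$ to $\tilde S=S+f(w)-\tilde f(w)$. The factor $e^{-f(w)-S}1\{S>0,\ \tilde S>2\}$ in the joint density becomes
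$$e^{-\tilde f(w)-\tilde S}\,1\{\tilde S>2\},$$
because $S\ge\tilde S$. This is a function of $W$. The posterior law of $w_k$ is therefore that of a standard Gaussian point added to an independent Poisson process, given their union $Y_k$.

For a Poisson process $Y$ of intensity $\lambda$, the Mecke equation (Last and Penrose, 2017) gives
$$\int\phi(a)\,\mathbb EH(a,Y\cup\{a\})\,da=\lambda^{-1}\,\mathbb E\sum_{a\in Y}\phi(a)H(a,Y)$$
for all measurable $H\ge0$. Hence, on $E$,
$$\mathbb P(w_k=a\mid W)=\phi(a)\Big/\sum_{b\in Y_k}\phi(b),\qquad a\in Y_k.\tag{3.13}$$

Let $E'\subset E$ be the $W$-measurable event that $F(z)$ is taken from some block $k$. On $E'$,
$$\sqrt2\,T=\langle F(z),q\rangle+\langle a_k,w_k\rangle/\|a_k\|,$$
and the first term is known. Put
$$\pi_1=\mathbb P(w_k=a_k\mid W),\qquad\pi_0=\mathbb P(\langle a_k,w_k\rangle\le0\mid W).$$
The values of $T$ on these two events are at least $\|a_k\|/\sqrt2\ge\sqrt{m/2}$ apart. Any interval of length $\sqrt m/2$ therefore misses conditional mass at least $\pi_0\pi_1$. It remains to bound from below
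$$\mathbb E[\pi_0\pi_11_{E'}]=\mathbb E[\pi_0\,1_{E'}\,1\{w_k=a_k\}].\tag{3.14}$$

Let $A\subset E_0$ be the event that $S>2$, that (3.7) holds, and that no set $w_j-\Xi_j$ meets the closed ball of radius $R$. By Step 2 and Lemma 3.5, $\mathbb P(A)\ge c\,e^{-2}e^{-1}\,\mathbb P(E_0)$.

On $A$, all points of the sets $w_j-\Xi_j$ have squared length above $R^2\ge r\|w_0\|^2$. So $\tilde f(w)=f(w)$, and $A\subset E'\cap\{w_k=a_k\}$.

Given $A$ and $w$, the index $k$ is fixed and $Y_k\setminus\{a_k\}$ is a Poisson process outside the ball. Its law is invariant under $b\mapsto-b$, so the conditional mean of $\pi_0$ is half that of $1-\pi_1$. Since $\|a_k\|^2\ge R^2-1$, formula (3.13) and Lemma 3.7 show that the latter mean is at least $c$. Thus (3.14) is at least an absolute positive constant. ∎

## 4. Further properties and applications

### 4.1. The minimax rate

**Corollary 4.1.** *The bounds (1.3) hold for all large $n$ and all $B\le\exp(n^{1/10})$. In particular, $\mathcal R(n,B)\asymp1/(B+1)$ for $B\le n^{1/4}$, and $\mathcal R(n,B)=n^{-1/4+o(1)}$ for $n^{1/4}\le B\le\exp(n^{o(1)})$.*

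*Proof.* The lower bound is Theorem 3.1(b) with $\gamma=1/2$. For the upper bound, use (2.1) with Algorithm 1, and note that $\|y-\hat\mu\|\le\|y\|$ in (2.2). On $\{\|y\|^2\le16n\}$ apply Theorem 2.1. The complement has probability at most $e^{-cn}$, and its contribution is negligible by Lemma 2.2 and Cauchy–Schwarz. Finally, $\mathbb E(n-\|\epsilon\|^2)^2=2n$. ∎

### 4.2. Confidence intervals after selection

Scheffé's intervals cover all unit contrasts simultaneously and have length of order $\sigma\sqrt n$. Berk et al. (2013) use simultaneous coverage of this kind to protect against an unknown selection rule. The next result quantifies the value of being able to run the rule.

**Corollary 4.2.** *Fix a confidence level $\beta\in(0,1)$.*

*(a) With $\lfloor n^{1/4}\rfloor$ reruns, the interval $\langle v(y),\bar\mu\rangle\pm C\sigma n^{3/8}/\sqrt{1-\beta}$ covers $\langle v(y),\mu\rangle$ with probability at least $\beta$, for every $v$ and $\mu$.*

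*(b) Let $0<\gamma<\beta$, $n\ge n_\gamma$ and $B\le\exp(n^{1/10})$. Suppose a black-box interval with $B$ reruns has coverage at least $\beta$ for every $v$ and every $\|\mu\|^2\le2n\sigma^2$. Then for some such $v$ and $\mu$, its length exceeds $c_\gamma\sigma\Delta(n,B)$ with probability at least $\beta-\gamma$. The same holds for intervals for $\mathrm{err}$, with $X=I_n$ and length $c_\gamma\sigma^2\sqrt n\,\Delta(n,B)$.*

*Proof.* Part (a) follows from Theorem 2.1 and Markov's inequality. For (b), apply Theorem 3.1 to the midpoint of the interval, taken to be zero if the interval is unbounded. The interval is short and covers the target with probability at most $\gamma$. ∎

## 5. Discussion

Rerunning a search on randomized responses suffices to estimate its realized prediction error, with no sparsity or stability assumption. For means with $\|\mu\|^2\le2n\sigma^2$, about $n^{1/4}$ reruns fixed in advance are as good in the worst case as any polynomial number of sequential reruns, up to a logarithm. Three questions remain open.

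- The lower bound loses the factor $(\log B)^{3/8}$. We do not know whether a large budget really gains a logarithmic factor.
- The proof relies on the estimator being unable to find a second panel. An estimator given the entire map $\hat M$ is not covered, and we do not determine the exponent for that problem.
- The hard selection rules are artificial. Particular procedures, such as best subset selection or the relaxed Lasso, may allow faster rates. Theorem 3.1 shows that a polynomially faster rate from polynomially many reruns must use some structure of the procedure or of the mean.

## 6. Proof of the lemmas

*Proof of Lemma 2.2.* Pythagoras' theorem, applied to each $\Pi_j$, gives
$$\|\tilde\mu_k-\mu\|^2\le\|y^{(k)}-\mu\|^2+\sum_{j=1}^k\langle v_j,y_j^--\mu\rangle^2.$$
Given $y^{(j)}$, the $j$th inner product is Gaussian with variance at most $1/\alpha$ and mean
$$\frac{j\alpha}{1+j\alpha}\langle v_j,y^{(j)}-\mu\rangle.$$
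Since $j\alpha\le2n^{-1/2}$, this mean has a bounded fourth moment. Each summand thus has $L^2$ norm at most $C/\alpha$. The right side has $L^2$ norm at most $Cn+Ck/\alpha\le Cn$. ∎

*Proof of Lemma 3.5.* We first bound $Z$. Let $P_0=N(0,I_m)$, $P_1=N(0,(1+4/J)I_m)$ and $D=\{a:\|a\|^2\ge m(1+1/J)\}$. Chebyshev's inequality and (3.1) give $P_1(D)\ge1/2$. Also $\mathrm{KL}(P_1\|P_0)\le4m/J^2$. The data processing inequality gives
$$P_1(D)\log\frac1{P_0(D)}\le\mathrm{KL}(P_1\|P_0)+\log2,$$
so $P_0(D)\ge e^{-Cm/J^2}$. Now $f(w)=0$ if $0<\|w_0\|^2\le Jm$ and every other block lies in $D$. Hence $Z\ge cP_0(D)^J\ge e^{-Cm/J}$.

For the rest of the proof let $w\sim P_f$. Write $e_k=\|w_k\|^2$ and $t=re_0$. Given $w_0$, the variables $e_1,\dots,e_J$ are independent with a common density $p$, and
$$(\log p)'(s)=\frac{m/2-1}s-\frac12+\frac{4m}{e_0}1\{s<t\}.\tag{6.1}$$
We use an elementary fact. If $(\log p)'\le-b<0$ to the right of $s_0$, then the conditional mean excess over $s_0$ is at most $1/b$. The symmetric statement holds on the left.

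Put $t_*=N/(J+1/r)=m+m/(2J+1)$. Then
$$\|w\|^2-N=(J+1/r)(t-t_*)+\sum_{k=1}^J(e_k-t).\tag{6.2}$$

*A rough bound on $t$.* For a suitable $C$, each of the following events has probability at least $0.95$:
$$\big|\|w\|^2-N\big|\le C\sqrt N,\qquad e_0\le Jm+C\sqrt N,\qquad\sum_{k\ge1}e_k\le J\max(t,m)+CJ\sqrt m.$$
The first holds because $\|w\|^2\sim\chi^2_N$. For the second, $e^{-f}$ is nonincreasing in $e_0$, so $e_0$ is stochastically smaller than $\chi^2_{Jm}$. For the third, (6.1) bounds the mean excess over $\max(t,m+\sqrt m)$ by $4\sqrt m$, and Markov's inequality applies.

On these events,
$$t/r+J\max(t,m)\ge N-CJ\sqrt m.$$
The left side increases with $t$, and at $t=m+m/(4J)$ it is at most $N-m/12$. Since $m\ge C_0J^2$, we must have $t>m+m/(4J)$. The second event gives $t\le m(1+2/J)$. Thus
$$H=\{m+m/(4J)\le t\le m+2m/J\}$$
has probability at least $0.85$.

*A sharp bound on $t$.* On $H$ we have $4m/e_0\in[2/J,8/J]$. By (6.1), $(\log p)'\ge1/(2J)$ to the left of $t$, and $(\log p)'\le-1/(16J)$ to its right. Therefore
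$$\mathbb E\big[|e_k-t|\mid w_0\big]\le16J\quad\text{on }H.\tag{6.3}$$
By (6.2), Markov's inequality and $\sqrt N\le J^2$, there is an absolute constant $C_2$ such that $H'=H\cap\{|t-t_*|\le C_2J\}$ has probability at least $1/2$.

Set $R^2=t_*+C_2J$. Then $m+1\le R^2\le m(1+1/J)$ by (3.1), and $t\le R^2$ on $H'$.

*A critical block.* On $H'$, consider the interval with center $t$ and radius $(2C_2+32)J$. It contains $[R^2-1,R^2]$, and by (6.3) it has conditional mass at least $1/2$. It lies in $[m,m(1+3/J)]$, where $|(\log p)'|\le C/J$. Hence $p\ge c/J$ throughout the interval. The conditional probability that some $e_k$ lies in $[R^2-1,R^2]$ is at least $1-(1-c/J)^J\ge1-e^{-c}$. ∎

*Proof of Lemma 3.6.* By (3.5), $\|\omega\|\le\|x\|/8$. So $x+\omega$ is a positive multiple of $x+\rho d$, where $d\perp x$ is a unit vector and $0\le\rho\le2\|\omega\|\le\|x\|/4$.

Condition on $w=Ox$ and assume that $G$ holds. Then $\theta=Od$ is uniform on the unit sphere of $w^\perp$. By scale invariance, $f(Ox+O\omega)=f(w')$ with $w'=w+\rho\theta$. Also $\|w_0'\|\ge\|w\|/4$.

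Let $L=\{k\ge1:\|w_k\|^2<r\|w_0\|^2\}$. Let $P_L$ and $P_0$ be the projections onto the blocks in $L$ and onto block $0$. Put
$$\tau=\|P_Lw\|^2/\|w_0\|^2\le2,\qquad A=P_L-\tau P_0.$$
Then $f(w)=4m(r|L|-\tau)$, and
$$\|A\|_{\mathrm{op}}\le2,\qquad w^{\mathsf T}Aw=0,\qquad\operatorname{tr}A=Jm\big(|L|/J-\tau\big)\le Jf(w)/4.$$
Keeping only the terms $k\in L$ in $f(w')$, without their positive parts, gives
$$f(w)-f(w')\le4m\,\frac{w'^{\mathsf T}Aw'}{\|w_0'\|^2}\le V_+,\qquad V=\frac{64m}{\|w\|^2}\big(2\rho\,\theta^{\mathsf T}Aw+\rho^2\theta^{\mathsf T}A\theta\big).$$
Since $w^{\mathsf T}Aw=0$ and $\|w\|^2\ge Jm$,
$$\mathbb E[V\mid w]=\frac{64m\rho^2\operatorname{tr}A}{\|w\|^2(N-1)}\le\frac{128\|\omega\|^2}Nf(w).$$
As a function of $\theta$, the variable $V$ is Lipschitz with constant at most $Cm\|\omega\|/\|w\|\le C\sqrt N\|\omega\|/J$.

An $\ell$-Lipschitz function $V$ of a uniform point on the unit sphere of $\mathbb R^{N-1}$ satisfies $\mathbb Ee^{\Lambda(V-\mathbb EV)}\le e^{C\Lambda^2\ell^2/N}$ (Ledoux, 2001). Using $e^{\Lambda V_+}\le1+e^{\Lambda V}$, we get
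$$\mathbb E[e^{\Lambda V_+}\mid w]\le2\exp\big\{\varepsilon f(w)+C\Lambda^2\|\omega\|^2/J^2\big\},\qquad\varepsilon=\frac{128\Lambda\|\omega\|^2}N.$$
By (3.5), $\varepsilon\le1$. Multiply by $e^{-f(w)}1_G$ and average over $w$. Jensen's inequality and Lemma 3.5 give
$$\mathbb Ee^{-(1-\varepsilon)f(w)}\le Z^{1-\varepsilon}\le Z\exp\big(C\Lambda\|\omega\|^2/J^2\big),$$
which proves the lemma. ∎

*Proof of Lemma 3.7.* The values $s=\|b\|^2-R^2$ form a Poisson process with intensity
$$\frac1J\cdot\frac m{2R^2}\Big(1+\frac s{R^2}\Big)^{m/2-1}.$$
Since $m\le R^2\le m(1+1/J)$ and $m\ge J^2$, this lies between $ce^{s/2}/J$ and $Ce^{s/2}/J$ for $0<s\le J$. The sum of $e^{-s/2}$ over the points in that range therefore has mean at least $c$ and variance at most $C/J$. The Paley–Zygmund inequality completes the proof. ∎

## References

Anantharam, V. and Baccelli, F. (2015). Capacity and error exponents of stationary point processes under random additive displacements. *Adv. Appl. Probab.* 47.

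Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Belovs, A. and Blais, E. (2016). A polynomial lower bound for testing monotonicity. *Proc. STOC*.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* 87.

Brown, B. M. and Resnick, S. I. (1977). Extreme values of independent stochastic processes. *J. Appl. Probab.* 14.

Chattopadhyay, S., Liu, S. and Panigrahi, S. (2026). On the optimality of antithetic randomization for cross-validation. arXiv:2608.08089.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* 99.

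Fourdrinier, D. and Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. *Statist. Sci.* 27.

Kaczmarz, S. (1937). Angenäherte Auflösung von Systemen linearer Gleichungen. *Bull. Int. Acad. Polon. Sci. Lett. A* 35.

Kim, B. and Barber, R. F. (2023). Black-box tests for algorithmic stability. *Inf. Inference* 12.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Liu, S., Panigrahi, S. and Soloff, J. A. (2024). Cross-validation with antithetic Gaussian randomization. arXiv:2412.14423.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* 15.

Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. Henri Poincaré Probab. Stat.* 54.

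Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Poltyrev, G. (1994). On coding without restrictions for the AWGN channel. *IEEE Trans. Inform. Theory* 40.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Tian (Harris), X. (2016). Prediction error after model search. arXiv:1610.06107. A later version appeared in *Ann. Statist.* 48 (2020).

Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* 93.
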